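# A Barrier for Semidefinite Estimators in $\mathbb Z_2$ Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\mathbb Z_2$ synchronization one estimates $n$ signs from their pairwise products, observed in Gaussian noise. Javanmard, Montanari and Ricci-Tersenghi predicted that the standard semidefinite relaxation has the optimal threshold $\lambda=1$, and that above it the error is slightly larger than the Bayes error. We ask whether a better semidefinite program would close this gap.

We consider all programs in which the data enter only through a linear objective, and whose output is a positive semidefinite matrix of trace $O(n)$. The constraints and the penalty are otherwise arbitrary. With no limit on size, such programs approximate the Bayes estimator arbitrarily well. We prove that, for each fixed $\lambda>1$, those of size $\exp(o(n^{2/5}))$ do not: the mean square error of the output matrix exceeds the Bayes error by at least a constant depending only on $\lambda$. The proof uses no complexity assumption. By contrast, message passing reaches the Bayes error in polynomial time.

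For programs of this size that only add valid constraints to the standard relaxation, we find the error exactly. They all have asymptotically the same optimizer.

## 1 Introduction

There are two customary ways to improve an estimator defined by a convex relaxation. One can add constraints, so that the feasible set follows the combinatorial problem more closely. One can also add a penalty that encodes prior information. When optimal estimation is computationally easy, it is tempting to believe that some combination of the two will achieve it.

The work of Javanmard, Montanari and Ricci-Tersenghi [JMR16] offers a sharp test of this belief. Using the cavity method, they predicted the error of a semidefinite program (SDP) for $\mathbb Z_2$ synchronization. In their Figure 1, this error becomes nontrivial at the same signal strength as the Bayes error, and then stays a little above it. We ask whether the gap comes from their particular relaxation or from the method itself.

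**$\mathbb Z_2$ synchronization.** We observe
$$Y=\frac{\lambda}{n}x_0x_0^{\mathsf T}+W. \tag{1}$$
Here $x_0\in\{\pm1\}^n$ is uniform, and $W$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Throughout, $\lambda>1$ is fixed and $n\to\infty$.

**Semidefinite estimators.** Let $\mathcal S$ be an affine section of the cone of $N\times N$ positive semidefinite (PSD) matrices. Let $X(S)\in\mathbb R^{n\times n}$ and $c(S)\in\mathbb R$ be affine in $S$. Assume that $X(S)\succeq0$ and $\operatorname{Tr}X(S)\le Ln$ on $\mathcal S$, for a constant $L$. These objects may depend on $n$ and $\lambda$, but not on $Y$. Consider the program
$$\text{maximize }\ \langle Y,X(S)\rangle-c(S),\qquad\text{subject to }\ S\in\mathcal S. \tag{2}$$
We assume that the maximum is always attained, and put $\widehat X(Y)=X(S_{\rm opt})$ for any measurable choice of optimizer. We call $\widehat X$ a *semidefinite estimator* of size $N$, and call it *small* if $\log N=o(n^{2/5})$.

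**Tightenings.** The *standard SDP* maximizes $\langle Y,X\rangle$ over $\mathcal E_n=\{X\succeq0:X_{ii}=1\ \forall i\}$. A *tightening* is a program (2) with $c=0$ such that $X(\mathcal S)$ lies in $\mathcal E_n$ and contains $xx^{\mathsf T}$ for every $x\in\{\pm1\}^n$. The sum-of-squares relaxations of degree $o(n^{2/5}/\log n)$ are small tightenings.

We prove that the output of a small semidefinite estimator cannot reach the Bayes error (Theorem 1). We also prove that all small tightenings return asymptotically the same matrix (Theorem 3).

It is known that the value of the standard SDP detects the signal for every $\lambda>1$ [MS16], and that its error has the optimal exponent at large $\lambda$ [FC20]. For pure noise, sum-of-squares does not improve the value to leading order at degree four [KB21, MRX20], or at degree a small power of $n$ [GJJ+20]. Superpolynomial lower bounds against general SDP relaxations were obtained by Lee, Raghavendra and Steurer [LRS15]. Exponential or nearly exponential bounds are now available for matching and constraint satisfaction problems [Ope26, KL26, BI26]. These lower bounds concern the value of a relaxation, whose feasible set must contain prescribed points. Theorem 1 concerns the optimizer, and prescribes no feasible point.

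Closest in spirit is the barrier of Celentano and Montanari [CM22] for convex penalties in linear regression (see also [TYR26]). There the obstacle is convexity. Here, as we explain next, it is the size of the program.

## 2 Illustrations

We measure the error of matrix and vector estimators by
$$\mathrm{Risk}_n(\widehat X)=\frac1{n^2}\mathbb E\|\widehat X-x_0x_0^{\mathsf T}\|_F^2,\qquad \mathrm{MSE}_n(\hat x)=\frac1n\mathbb E\min_{s=\pm1}\|\hat x-sx_0\|^2 .$$
Below, $Z$ is a standard normal variable.

**Bayes estimator.** Let $X^B=\mathbb E[x_0x_0^{\mathsf T}\mid Y]$ and $\mathsf q(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$. Let $\gamma_*$ be the positive solution of $\gamma=\lambda^2\mathsf q(\gamma)$, and put $q_B=\mathsf q(\gamma_*)$. Then $\mathrm{Risk}_n(X^B)\to1-q_B^2$ [DAM17], and the optimal vector error is $1-q_B$. Approximate message passing attains both in polynomial time [MV21].

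The matrix $X^B$ is the gradient of the convex function
$$Y\mapsto\frac2\lambda\log\sum_{x\in\{\pm1\}^n}e^{\lambda\langle x,Yx\rangle/2}.$$
The maximum of finitely many tangent planes to this function is a linear program of the form (2). As the points of tangency become dense, its output converges to $X^B$. So a barrier can hold only under a restriction on size.

**Standard SDP.** Given $\mu,r>0$ and $q\in(0,1)$, put $y=\mu+\sqrt qZ$. Define $\rho(y)>0$ and $m(y)$ by
$$m=\frac{y}{\rho+r},\qquad m^2+\frac{1-q}{\rho^2}=1. \tag{3}$$
After Gaussian integration by parts, the cavity equations of [JMR16] read
$$\mu=\lambda\,\mathbb Em,\qquad q=\mathbb Em^2,\qquad r=\mathbb E\rho^{-1}-\mathbb Em'(y). \tag{4}$$
The predicted error of the rescaled top eigenvector is $1-\mu^2/(\lambda^2q)$.

**A test by sign flips.** We first describe the mechanism informally. Suppose that a program returns approximately $mm^{\mathsf T}$, and write $(Ym)_i=\nu_im_i$. Flip the sign of each $m_i$ with a small probability, chosen so that the entry acquires variance $\alpha\phi_i^2$. To first order this lowers $\langle m,Ym\rangle/n$ by $\alpha\mathbb E[\nu\phi^2]$.

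A small program cannot rule out that the flips are aligned with the noise, which would return $2\alpha(\mathbb E\phi^2)^{1/2}\mathbb E\phi$. It also cannot penalize the flipped vector, because that vector is the correct answer on another typical input. We therefore expect that, for all even $\phi\ge0$,
$$\mathcal G(\phi):=2(\mathbb E\phi^2)^{1/2}\,\mathbb E\phi-\mathbb E[\nu\phi^2]\le0. \tag{5}$$
Three of the estimators in [JMR16] respond differently to this test.

1. *Principal component analysis passes.* It has $\nu=\lambda+\lambda^{-1}>2$.
2. *The standard SDP is marginal.* It has $\nu=\rho+\mathbb E\rho^{-1}$ and $\mathbb E\rho^{-2}=1$, so equality holds at $\phi=1/\rho$.
3. *The Bayes estimator fails, at every $\lambda>1$.* This is Lemma 8.1.

## 3 Analytical results

We write $\|\cdot\|$ for the operator norm, $\xi_1\ge\xi_2\ge\cdots$ for eigenvalues, and $v_1$ for a unit top eigenvector. All proofs are in the Supplementary Information.

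### 3.1 General semidefinite estimators

**Theorem 1.** For every $\lambda>1$ there is $\kappa=\kappa(\lambda)>0$ such that every small semidefinite estimator satisfies
$$\liminf_{n\to\infty}\frac1n\mathbb E\|\widehat X-X^B\|\ge\kappa,\qquad\text{and hence}\qquad\liminf_{n\to\infty}\mathrm{Risk}_n(\widehat X)\ge1-q_B^2+\kappa^2 .$$

The constant does not depend on $L$, so rescaling the output does not help. The barrier also survives the rounding used in [JMR16], provided the output has a single eigenvalue of order $n$.

**Corollary 2.** Suppose in addition that $\xi_1(\widehat X)/n$ tends in probability to a positive constant, and $\xi_2(\widehat X)/n$ to zero. Then, for any scalars $c_n$,
$$\liminf_{n\to\infty}\mathrm{MSE}_n\big(c_n\sqrt n\,v_1(\widehat X)\big)\ge1-q_B+\kappa^2/q_B .$$

### 3.2 Tightenings

**Theorem 3.** For every $\lambda>1$, equations (4) have a solution with $\mu,r>0$ and $q\in(0,1)$. Let $\widehat X$ be the output of a small tightening, and $X_{\rm opt}$ that of the standard SDP. Then, in probability,
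$$\frac1n\|\widehat X-X_{\rm opt}\|_F\to0,\qquad \frac1n\big\|\widehat X-qn\,v_1(\widehat X)v_1(\widehat X)^{\mathsf T}\big\|_F\to0 .$$
The optimally rescaled eigenvector $v_1(\widehat X)$ has $\mathrm{MSE}_n\to1-\mu^2/(\lambda^2q)$.

The curve that [JMR16] computed for one relaxation is thus the error of every small tightening.

### 3.3 A planting inequality

Both theorems rest on one statement. Let $\mathfrak F(N,L)$ be the set of optimal-value functions $F(Y)$ of programs (2) of size $N$, with the assumption on $X(S)$ weakened to the nuclear norm bound $\|X(S)\|_*\le Ln$. Call a random vector $z$ *$b$-regular* if its entries are independent and two-valued, with mean $0$, variance $1$ and $|z_i|\le b$.

**Proposition 4.** Fix $L$, $b$ and an integer $K\ge1$, and let $\log N=o(n^{2/5})$. Take the following deterministic data:

- a symmetric matrix $M$ of bounded rank and norm, and an orthogonal projector $P$ of bounded rank;
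- a vector $u\in[-1,1]^n$;
- a diagonal matrix $D$ with entries in $[0,1]$, for which we put $d_1=\operatorname{Tr}D/n$ and assume $d_2:=(\operatorname{Tr}D^2/n)^{1/2}\ge1/b$.

Let $Y=M+P^\perp W_0P^\perp$, where $P^\perp=I-P$ and $W_0$ is GOE. Let $z$ be $b$-regular and independent of $W_0$, and put $x=u+Dz$. There is a random symmetric matrix $\Delta$ of rank at most $2K$ such that
$$\mathbb EF(Y+\Delta)\le\mathbb EF(Y)+o(n)\quad\text{for all }F\in\mathfrak F(N,L), \tag{6}$$
$$\frac1n\mathbb E\langle x,(Y+\Delta)x\rangle=\frac1n\mathbb E\langle u,Yu\rangle+\frac{2K}{K+1}d_1d_2+o(1). \tag{7}$$
The norm $\|\Delta\|$ has bounded moments, and is at most $C(b,K)$ outside an event of exponentially small probability. The errors are uniform over $F$ and over data obeying the stated bounds.

The construction starts from the quiet planting of Bandeira, Kunisky and Wein [BKW20], who hid a sign vector in a random subspace. We hide a vector of biased flips, and attach it to a given estimate.

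## 4 Final algorithmic considerations

In this model, message passing is more accurate than the output of every small semidefinite estimator. Adding valid constraints to the standard SDP gains nothing asymptotically, as long as the program stays small.

The results have three limits.

- They do not cover programs whose constraints depend on the data. Such programs can simulate message passing [IS24].
- They do not cover general post-processing, including eigenvector rounding of an output with several eigenvalues of order $n$.
- We have not optimized $\kappa$ or the exponent $2/5$. The methods of [KL26, BI26] may improve the exponent.

It remains open to find the best error of a small semidefinite estimator, and to treat $U(1)$ synchronization and the hidden partition model.

---

# Supplementary Information

## 5 Notations

For a square matrix $B$, put $\operatorname{sym}B=B+B^{\mathsf T}$. For a function $h$ of a standard Gaussian array $G$, the noise operator is
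$$\mathsf T_\tau h(G)=\mathbb E'h\big(e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'\big),$$
where $G'$ is an independent copy of $G$. The $L^p$ norms of matrix-valued functions refer to the Frobenius norm. Constants $C$ do not depend on $n$.

Every $F\in\mathfrak F(N,L)$ is $Ln$-Lipschitz for the operator norm. If $\mathcal L$ is linear and $\|\mathcal L(B)\|\le C\|B\|$, then $F(M+\mathcal L(\cdot))\in\mathfrak F(N,CL)$.

We freely use the standard bounds on extreme singular values of Gaussian matrices. The normalized quantities whose limits we take are bounded by polynomials in such norms, so convergence in probability implies convergence in mean.

## 6 Preliminary facts

### 6.1 Message passing

Let $\eta:\mathbb R\to[-1,1]$ be odd, with bounded first and second derivatives. Let $y^{-1}=\mu_{-1}x_0+\sqrt{q_{-1}}\,g$, with $g$ an independent standard Gaussian vector, and let $m^{-1}=0$. For $t\ge0$ set
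$$m^t=\eta(y^{t-1}),\qquad y^t=Ym^t-\chi_tm^{t-1},\qquad\chi_t=\frac1n\sum_i\eta'(y_i^{t-1}). \tag{8}$$

**Lemma 6.1** ([Bol14, BM11]; see [FVRS22]). Fix $t$.

(i) The empirical law of the vectors $x_{0,i}(y_i^{-1},\dots,y_i^t)$ converges in probability, in Wasserstein-2 distance, to the law of a Gaussian vector $(\mathsf y_{-1},\dots,\mathsf y_t)$. The entry $\mathsf y_{-1}\sim\mathsf N(\mu_{-1},q_{-1})$ is independent of the others, and for $s,s'\ge0$,
$$\mathbb E\mathsf y_s=\lambda\mathbb E\eta(\mathsf y_{s-1}),\qquad\operatorname{Cov}(\mathsf y_s,\mathsf y_{s'})=\mathbb E[\eta(\mathsf y_{s-1})\eta(\mathsf y_{s'-1})].$$

(ii) Let $\mathcal F=\sigma(x_0,y^{-1},\dots,y^t)$, and let $P$ project onto the span of $m^0,\dots,m^t$. On an enlarged probability space, $Y=M+P^\perp W_0P^\perp$ with $W_0$ a GOE matrix independent of $\mathcal F$. The matrix $M$ is $\mathcal F$-measurable, with rank at most $2t+3$ and norm at most $\lambda+2\|W\|$.

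Part (ii) allows us to apply Proposition 4 conditionally on $\mathcal F$.

### 6.2 The Bayes estimator

We use the following facts from [DAM17]. The function $\mathsf q$ is increasing and strictly concave, with $\mathsf q'(0)=1$ and $\mathsf q(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma Z)$. The risk of $X^B$ tends to $1-q_B^2$, which is continuous in $\lambda$.

Run (8) with $\eta(y)=\tanh(\lambda y)$ and $\lambda y^{-1}=\varepsilon x_0+\sqrt\varepsilon g$. Write $o_*(1)$ for a quantity that vanishes as $n\to\infty$, then $t\to\infty$, then $\varepsilon\to0$. The next lemma follows the side-information argument of [DAM17].

**Lemma 6.2.** We have $\mathbb E\|X^B-m^t(m^t)^{\mathsf T}\|_F^2=o_*(n^2)$ and $\mathbb E\|m^{t+1}-m^t\|^2=o_*(n)$. If $v_Bv_B^{\mathsf T}$ is the best rank-one approximation of $X^B$, then $\mathbb E\|X^B-v_Bv_B^{\mathsf T}\|_F^2=o(n^2)$ and $\|v_B\|^2/n\to q_B$ in probability.

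*Proof.* By Lemma 6.1, $\lambda\mathsf y_t\sim\mathsf N(\gamma_t,\gamma_t)$, where $\gamma_{-1}=\varepsilon$ and $\gamma_t=\lambda^2\mathsf q(\gamma_{t-1})\to\gamma_*$. So $m^t(m^t)^{\mathsf T}$ has risk $1-q_B^2+o_*(1)$.

Let $R(s)$ and $R_\varepsilon(s)$ be the optimal risks at $\lambda^2=s$, given $Y$ and given $(Y,y^{-1})$ respectively. Both decrease in $s$, and $R_\varepsilon\le R$. The I-MMSE identity gives
$$\frac n4\int_0^\infty(R-R_\varepsilon)\,ds\le I(x_0;y^{-1})\le\frac{n\varepsilon}2 .$$
Hence $R_\varepsilon(\lambda^2)\ge R(\lambda^2+\sqrt\varepsilon)-2\sqrt\varepsilon=1-q_B^2-o_*(1)$. By Pythagoras, both $X^B$ and $m^t(m^t)^{\mathsf T}$ are within $o_*(n)$ of $\mathbb E[x_0x_0^{\mathsf T}\mid Y,y^{-1}]$ in $L^2$. This proves the first claim.

For the second, apply $m^{t+1}(m^{t+1})^{\mathsf T}-m^t(m^t)^{\mathsf T}$ to $x_0$ and use $\langle m^t,x_0\rangle/n=q_B+o_*(1)$. The last two claims follow from the first, since $X^B$ does not depend on $\varepsilon$ or $t$. ∎

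### 6.3 Approximation by positive polynomials

Approximating PSD-valued functions by low-degree squares is the strategy of [LRS15], and noise operators are used for this purpose in [BI26]. We need a Gaussian version with an $L^2$ error. The conformal mapping step below follows the method of [EI20]. The recursion adapts F. Riesz's expansion of a positive operator as a series of squares.

**Lemma 6.3.** Let $Q(G)$ be a measurable $N\times N$ matrix with $0\preceq Q\preceq I$, and let $\tau,\varepsilon\in(0,1/2)$. There is a matrix polynomial $\Sigma$, PSD at every point and of degree at most $C_\tau\log^{5/2}(N/\varepsilon)$, such that $\|\mathsf T_\tau Q-\Sigma\|_{L^2}\le\varepsilon$.

*Proof.* Let $\mathsf M_w$ multiply the $j$-th Hermite component by $w^j$. By [Wei79, Epp89], $\mathsf M_w$ is a contraction on complex $L^4$, in any dimension, whenever $|1-w^2|\le2(1-|w|^2)$. For $|w|<1$, this condition says that $|\arg\frac{1-w}{1+w}|\le\pi/3$. Define $w(\zeta)$ on the unit disc by
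$$\frac{1-w}{1+w}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2/3}.$$
For a real function $h$ with $|h|\le1$, expand $\mathsf M_{w(\zeta)}h=\sum_j\zeta^jh_j$. Since $w(0)=0$, each $h_j$ is a real polynomial of degree at most $j$. Cauchy's formula gives $\|h_j\|_{L^4}\le1$.

For $s\in(0,1]$, the value $w=e^{-s}$ corresponds to some $\zeta\in[0,1-\theta]$, where $\theta=(s/3)^{3/2}$. Thus $\mathsf T_sh$ is within $\varepsilon_1=\theta^{-1}e^{-\theta\ell}$, in $L^4$, of a polynomial of degree $\ell$.

Now take $s=\tau/J$ for an integer $J$, and define
$$Q_0=Q,\qquad A_j=\mathsf T_sQ_j,\qquad Q_{j+1}=4(A_j-A_j^2).$$
All these matrices lie between $0$ and $I$. Iterating $\mathsf T_sQ_j=A_j^2+Q_{j+1}/4$ gives
$$\mathsf T_\tau Q=\sum_{j<J}4^{-j}\,\mathsf T_{(J-1-j)s}(A_j^2)+4^{-J}Q_J .$$
Approximate each $A_j$ entrywise by a symmetric matrix polynomial $P_j$ of degree $\ell$. Then $\|A_j-P_j\|_{L^4}\le N\varepsilon_1$, so $\|A_j^2-P_j^2\|_{L^2}\le2N\varepsilon_1+N^2\varepsilon_1^2$.

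Put $\Sigma=\sum_{j<J}4^{-j}\mathsf T_{(J-1-j)s}(P_j^2)$. The noise operator preserves degree and positivity, and contracts $L^2$. It therefore suffices to take $J$ of order $\log(N/\varepsilon)$ and $\ell$ of order $J^{5/2}$. ∎

## 7 The planting inequality

### 7.1 A spike and a random projector

**Lemma 7.1.** Fix $\delta\in(0,1/2)$ and put $k=\lfloor\delta n\rfloor$. Let $\Pi$ be a uniformly random projector of rank $k$. Let $z$ be $b$-regular and $\hat z=z/\|z\|$. If $\log N=o(n^{2/5})$, then uniformly over $F\in\mathfrak F(N,L)$ and the law of $z$,
$$\mathbb EF(\hat z\hat z^{\mathsf T})\le\mathbb EF(\Pi)+4L\delta n+o(n).$$

*Proof.* Subtracting a constant, assume $F(0)=0$.

**Step 1: a polynomial model for $\Pi$.** Let $G$ be an $(n-k)\times n$ standard Gaussian matrix independent of $z$, and let $\Pi$ project onto its kernel. Put $G^z=G(I-\hat z\hat z^{\mathsf T})$. Its kernel is a uniform $k$-dimensional subspace containing $z$. Given $z$, the mean of the projector onto this kernel is within $\delta$ of $\hat z\hat z^{\mathsf T}$.

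Outside an event of exponentially small probability, the nonzero eigenvalues of $G^{\mathsf T}G/n$ lie in $[\delta^2/5,5]$, and likewise for $G^z$. Put $H(G)=(I-G^{\mathsf T}G/5n)^{j_0}$. Choose the constant $j_0$ large, and then the constant $\tau$ small, so that
$$\mathbb E\|H(G)-\Pi\|\le\delta+o(1),\qquad\big\|\mathbb E_G[(\mathsf T_\tau H)(G^z)]-\hat z\hat z^{\mathsf T}\big\|\le3\delta+o(1). \tag{9}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}F(H(G))=O(n)$.

**Step 2: factorizing the slack.** Let $S_z$ be an optimizer for the input $\hat z\hat z^{\mathsf T}$, and write $X_z=X(S_z)$, $c_z=c(S_z)$. Then $|c_z|\le2Ln$. Define
$$\mathsf s(G,z)=F(H(G))-\langle H(G),X_z\rangle+c_z .$$
Let $\iota(G)$ be the indicator of $\|G\|^2\le5n$. The Lipschitz bound gives $0\le\iota\mathsf s\le4Ln$.

Restrict the program to the smallest face of the PSD cone containing $\mathcal S$, so that Slater's condition holds. As in [GPT13], strong duality gives $\mathsf s(G,z)=\langle Q_*(G),S_z\rangle$ with $Q_*(G)\succeq0$. The choice of least Frobenius norm is semialgebraic in $G$, hence measurable.

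Work on the range of $\bar S=\mathbb E_zS_z$, and set
$$B_z=\bar S^{-1/2}S_z\bar S^{-1/2},\qquad Q=\frac{\iota}{4Ln}\,\bar S^{1/2}Q_*\bar S^{1/2}.$$
Then $\iota\mathsf s=4Ln\langle Q,B_z\rangle$, $\operatorname{Tr}Q\le1$ and $\mathbb E\operatorname{Tr}B_z\le N$.

From now on, condition $z$ on the event that $\operatorname{Tr}B_z\le nN$ and $\|z\|^2\ge(1-\delta/8)n$. This event has probability $1-o(1)$, so $\mathbb EF(\hat z\hat z^{\mathsf T})$ changes by $o(n)$.

Apply Lemma 6.3 to $Q$ with $\varepsilon=(nN)^{-2}$. This gives $\Sigma$ of degree at most $2\ell$, where $\ell=o(n)$. We may assume $\ell\ge j_0$.

**Step 3: a low-degree bound.** Let $\Lambda_z$ be the polynomial of degree at most $2\ell$ such that $\mathbb E_G[\Lambda_zp]=\mathbb E_Gp(G^z)$ for all polynomials $p$ of degree at most $2\ell$. This is the truncated likelihood ratio used in pseudo-calibration [BHK+19]. The following computation is that of [BKW20].

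For one row of $G$, the components of degree $2j$ for $z$ and $z'$ have inner product $\binom{2j}j4^{-j}\langle\hat z,\hat z'\rangle^{2j}$, and the odd components vanish. Multiplying the generating functions of the rows gives
$$\langle\Lambda_z,\Lambda_{z'}\rangle=\sum_{j\le\ell}\binom{(n-k)/2+j-1}{j}\langle\hat z,\hat z'\rangle^{2j}\ge0 .$$
The binomial coefficient is at most $((n-k)/2+\ell)^j/j!$. With $U=\langle z,z'\rangle$ and $n$ large, the sum is therefore at most $\exp((1-\delta/2)U^2/2n)$. It is also at most $(en/\ell)^\ell=e^{o(n)}$.

Let $z'$ be an independent copy of $z$. By Bernstein's inequality there is $a=a(b,\delta)>0$ such that
$$\mathbb P(|U|\ge u)\le C\exp\big(-(1-\delta/4)u^2/2n\big)\qquad\text{for }u\le an.$$
Use the first bound on the sum when $|U|\le an$, and the second otherwise. This gives $\mathbb E\langle\Lambda_z,\Lambda_{z'}\rangle\le C$. By Cauchy–Schwarz, any matrices $\Phi(G)$ and $\Xi_z$ satisfy
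$$\big|\mathbb E[\Lambda_z\langle\Phi,\Xi_z\rangle]\big|\le C\,\|\Phi\|_{L^2}\max_z\|\Xi_z\|_F. \tag{10}$$

**Step 4: conclusion.** Since $\Sigma$ is PSD everywhere,
$$\mathbb E[\Lambda_z\langle\Sigma,B_z\rangle]=\mathbb E\langle\Sigma(G^z),B_z\rangle\ge0.$$
By (10), it follows that $\mathbb E[\Lambda_z\mathsf T_\tau(\iota\mathsf s)]\ge-C$. Applying (10) to each of the three terms of $(1-\iota)\mathsf s$ shows that removing $\iota$ costs $o(1)$.

We have $\mathbb E_G\Lambda_z=1$. So (10) and the variance bound give $\mathbb E[\Lambda_z\mathsf T_\tau(F\circ H)]=\mathbb EF(H)+O(\sqrt n)$. Since $\mathsf T_\tau H$ has degree at most $2\ell$, we obtain
$$\mathbb EF(H)\ge\mathbb E\big[\langle(\mathsf T_\tau H)(G^z),X_z\rangle-c_z\big]-O(\sqrt n).$$
The lemma follows from (9). ∎

### 7.2 Proof of Proposition 4

We embed the projector in a GOE matrix by repeated Gaussian resampling. The chain that produces the value $2d_1d_2$ is modeled on incremental message passing [Mon19].

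Let $\Gamma_0,\dots,\Gamma_K$ be new independent $n\times n$ matrices with $\mathsf N(0,1/n)$ entries, and let $\bar\Gamma$ be their average. Put $\hat D=D/d_2$ and
$$A_j=\Gamma_j-\bar\Gamma+\frac{I}{\sqrt{K+1}},\qquad\mathcal L(B)=\sum_{j=0}^{K-1}\operatorname{sym}\big[(A_{j+1}-W_0\hat DA_j)\,B\,A_j^{\mathsf T}\hat D\big].$$
Define $\Delta=P^\perp\mathcal L(\hat z\hat z^{\mathsf T})P^\perp$. The rank and norm bounds are immediate.

**Proof of (7).** The vectors $MDz$ and $PDz$ have bounded mean square norm. Hence $\mathbb E\langle x,Yx\rangle=\mathbb E\langle u,Yu\rangle+o(n)$. Put $v=P^\perp x/\sqrt n$. By independence and the law of large numbers, up to errors that vanish in probability,
$$\langle v,A_j\hat z\rangle=\frac{d_1}{\sqrt{K+1}},\qquad\langle v,\hat DA_j\hat z\rangle=\frac{d_2}{\sqrt{K+1}},\qquad\langle v,W_0\hat DA_j\hat z\rangle=0 .$$
Summing over $j$ gives (7).

**Proof of (6).** Let $\Pi$ be an independent projector as in Lemma 7.1, with $\delta$ small. We claim that there is a GOE matrix $W'$ with
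$$\mathbb E\|W_0+\mathcal L(\Pi)-W'\|\le C(b,K)\sqrt\delta. \tag{11}$$

Let $U$ be an $n\times k$ matrix with $\mathsf N(0,1/n)$ entries. Let $O$ be its polar factor, and take $\Pi=OO^{\mathsf T}$. The matrices
$$U_j=(\Gamma_j-\bar\Gamma)O+U/\sqrt{K+1},\qquad 0\le j\le K,$$
are independent copies of $U$, and $\|U_j-A_jO\|\le C\sqrt\delta$ with overwhelming probability.

Let $O_j$ be the polar factor of $\hat DU_j$. Start from $V_K=W_0$, and for $j=K-1,\dots,0$ set
$$V_j=V_{j+1}+\operatorname{sym}\big[(I-O_jO_j^{\mathsf T})(U_{j+1}-V_{j+1}O_j)O_j^{\mathsf T}\big].$$
This replaces one off-diagonal block of $V_{j+1}$ by an independent block with the same law. By induction, $V_j$ is GOE and independent of $U_0,\dots,U_j$.

With overwhelming probability, each of the norms
$$\|O_j-\hat DU_j\|,\qquad\|O_j^{\mathsf T}U_{j+1}\|,\qquad\|O_j^{\mathsf T}V_{j+1}O_j\|,\qquad\|(V_{j+1}-W_0)\hat DU_j\|$$
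is at most $C\sqrt\delta$. The first bound is the concentration of $U_j^{\mathsf T}\hat D^2U_j$ around $I$. The next two concern $k\times k$ Gaussian matrices. For the last, $V_{j+1}-W_0$ is independent of $U_j$, has bounded norm, and has rank at most $2Kk$. Summing the increments proves (11), with $W'=V_0$.

Now condition on $W_0$ and the $\Gamma_j$, whose norms are at most $3$ with overwhelming probability. Apply Lemma 7.1 to the function $B\mapsto F(Y+P^\perp\mathcal L(B)P^\perp)$. Together with (11), this gives
$$\mathbb EF(Y+\Delta)\le\mathbb EF(M+P^\perp W'P^\perp)+C\sqrt\delta\,n+o(n).$$
The first term on the right equals $\mathbb EF(Y)$. Since $\Delta$ does not depend on $\delta$, we may let $\delta\to0$. ∎

## 8 Analytical results for general estimators

### 8.1 The Bayes estimator fails the flip test

Let $h\sim\mathsf N(\gamma_*,\gamma_*)$, and define $\mathcal G$ as in (5) with
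$$\nu(h)=\frac{h}{\lambda\tanh h}+\lambda(1-q_B).$$

**Lemma 8.1.** There is an even, positive, Lipschitz function $\pi$ on $[-1,1]$ such that $\phi(h)=|\tanh h|\sqrt{\pi(\tanh h)}$ satisfies $\mathcal G(\phi)>0$.

*Proof.* Such functions are dense among the even nonnegative functions in $L^2(\nu\,d\mathbb P)$, and $\mathcal G$ is continuous on that space. It is therefore enough to find any even $\phi\ge0$ in this space with $\mathcal G(\phi)>0$.

Put $\psi(h)=\tanh(h)/h$, $\beta=(\mathbb E\psi^2)^{1/2}$ and $\omega=\lambda^2(1-q_B)$. We need three facts.

- We have $\beta^2\ge1-q_B$, because $\psi^2\ge1-\tanh^2h$.
- We have $\mathbb E\psi>\lambda^{-2}$. Integration by parts gives $\gamma_*\mathbb E\psi=q_B-\gamma_*\mathbb E\psi'$. Moreover $\mathbb E\psi'<0$, since $\psi'$ is odd and negative on $h>0$, where the density is larger.
- We have $\omega\le1$. Comparison with the linear estimator in the scalar channel gives $1-q_B\le1/(1+\gamma_*)$, and $\omega=\gamma_*(1-q_B)/q_B$.

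Fix $\theta\ge\beta$. Add to $\psi$ an even nonnegative bump with second moment $\theta^2-\beta^2$, and let its support shrink to $h=0$. The mean of the bump tends to zero. Since $\lambda\nu=1/\psi+\omega$, the value $\lambda\mathcal G$ tends to
$$(2\lambda\theta-1)\,\mathbb E\psi+\beta^2-(1+\omega)\theta^2 .$$
If $\lambda\beta\le1$, take $\theta=1/\lambda$. The limit is $(\mathbb E\psi-\lambda^{-2})+(\beta^2-1+q_B)>0$. Otherwise take $\theta=\beta$. The limit then exceeds $\mathbb E\psi-\omega\beta^2$, which is positive because $0<\psi<1$ almost surely. ∎

### 8.2 Proof of Theorem 1

Let $F$ be the value function of the estimator. Run the iteration of Section 6.2 and put $m=m^t$. Write $Y=M+P^\perp W_0P^\perp$ as in Lemma 6.1.

**Flipping signs.** Take $\pi,\phi$ from Lemma 8.1, a small $\alpha>0$, and $p_i=\alpha\pi(m_i)/4$. Given $\mathcal F$, and independently of $W_0$, let $\Theta$ be a diagonal matrix of independent signs with $\mathbb P(\Theta_{ii}=-1)=p_i$. Then $m':=\Theta m=u+Dz$, where
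$$u_i=(1-2p_i)m_i,\qquad D_{ii}=2|m_i|\sqrt{p_i(1-p_i)},$$
and $z_i$ is the standardized variable $\Theta_{ii}$, multiplied by the sign of $m_i$. For $t$ large, the hypotheses of Proposition 4 hold with probability $1-o(1)$, with $b$ depending only on $\alpha$, $\pi$ and $\lambda$. Let $\Delta$ be the resulting matrix, set to zero if they fail.

Recall that $Ym=y^t+\chi_tm^{t-1}$, where $\chi_t=\lambda(1-q_B)+o_*(1)$. By Lemma 6.2 we may replace $m^t$ and $m^{t-1}$ by $m^{t+1}=\tanh(\lambda y^t)$. Lemma 6.1 then gives
$$\frac4n\sum_ip_im_i(Ym)_i=\alpha\,\mathbb E[\nu\phi^2]+o_*(1).$$
Expanding $\langle u,Yu\rangle$ in (7), we get
$$\frac1n\mathbb E\big[\langle m',(Y+\Delta)m'\rangle-\langle m,Ym\rangle\big]=\alpha\Big\{\frac{2K}{K+1}(\mathbb E\phi^2)^{1/2}\mathbb E\phi-\mathbb E[\nu\phi^2]\Big\}+O(\alpha^2)+o_*(1). \tag{12}$$
Fix $K$ large and then $\alpha$ small. The right side is then at least $2g_0+o_*(1)$, for some $g_0=g_0(\lambda)>0$.

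**A second typical instance.** Define
$$Y'=\Theta\big(M+P^\perp\Theta W_0\Theta P^\perp\big)\Theta .$$
We claim that $(Y',m')$ has the law of $(Y,m)$.

Given $\mathcal F$ and $\Theta$, the matrix $\Theta W_0\Theta$ is GOE. So $(Y',m')$ has the law of $(\Theta Y\Theta,\Theta m)$. Next, since $\eta$ is odd, the law of $(Y,m)$ is invariant under each fixed sign matrix. The conditional law of $\Theta$ depends only on the numbers $|m_i|$, which sign changes preserve. Summing over the values of $\Theta$ proves the claim.

Put $E=Y+\Delta-Y'$. This matrix has three properties.

- Both $Y$ and $Y'$ differ from $W_0$ by a matrix of bounded rank. So $\operatorname{rank}E\le r_0$, where $r_0$ depends only on $t$ and $K$.
- With probability $1-o(1)$ we have $\|E\|\le C_1:=2(\lambda+3)+C(b,K)$. This constant does not depend on $\varepsilon$ or $t$.
- Since $P^\perp m=0$, we have $\langle m',Y'm'\rangle=\langle m,Ym\rangle$. Hence (12) gives $\mathbb E\langle m',Em'\rangle\ge(2g_0+o_*(1))n$.

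Apply Lemma 6.2 to $(Y',m')$. The matrix $v_Bv_B^{\mathsf T}-m'm'^{\mathsf T}$ has rank at most two and Frobenius norm $o_*(n)$. By the norm bound on $E$, its inner product with $E$ is $o_*(n)$. By the rank bound, the remainder $X^B-v_Bv_B^{\mathsf T}$ contributes $o(n)$ for each fixed $t$. We can therefore fix $\varepsilon$ and $t$, depending only on $\lambda$, so that for large $n$
$$\mathbb E\langle E,X^B(Y')\rangle\ge g_0n. \tag{13}$$

**Comparison.** The optimizer for $Y'$ is feasible for the input $Y+\Delta$, so
$$F(Y+\Delta)\ge F(Y')+\langle E,\widehat X(Y')\rangle .$$
Take expectations, and use (6) and $\mathbb EF(Y')=\mathbb EF(Y)$. This gives $\mathbb E\langle E,\widehat X(Y')\rangle\le o(n)$. Subtracting from (13),
$$r_0C_1\,\mathbb E\|\widehat X-X^B\|\ge g_0n-o(n).$$
So $\kappa=g_0/(r_0C_1)$ works. The risk bound follows from the identity $\mathrm{Risk}_n(\widehat X)=\mathrm{Risk}_n(X^B)+n^{-2}\mathbb E\|\widehat X-X^B\|_F^2$. ∎

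### 8.3 Proof of Corollary 2

Multiplying $X(\cdot)$ and $c(\cdot)$ by the same positive constant rescales the output. We may thus assume that $\xi_1(\widehat X)/n\to q_B$. Let $s=\langle v_1(\widehat X),v_B\rangle/\|v_B\|$. Theorem 1 and Lemma 6.2 give $q_B\mathbb E\sqrt{1-s^2}\ge\kappa-o(1)$. Therefore
$$\frac1n\mathbb E\langle v_1,x_0\rangle^2=\frac1n\mathbb E\langle v_1,X^Bv_1\rangle=q_B\mathbb Es^2+o(1)\le q_B-\frac{\kappa^2}{q_B}+o(1).$$
The error of any multiple of $v_1$ is at least one minus the left side. ∎

## 9 Analytical results for tightenings

### 9.1 The cavity equations

Put $a=\sqrt{1-q}$ and $f=1/\rho$. In this subsection, primes denote derivatives in $y$. Writing $m=\sin\vartheta$ and $c=\cos\vartheta=af$, equation (3) becomes $y=a\tan\vartheta+r\sin\vartheta$. Put $s=r/a$, $u=sc^3$ and $p=1/(1+u)$. Then $\vartheta'=c^2p/a$, and
$$m'=fpc^2,\qquad(fm)'=f^2p(2c^2-1),\qquad f''=f^3p^3(2-3c^2-u). \tag{14}$$

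**Lemma 9.1.** Equations (4) have a solution with $\mu,r>0$ and $q\in(0,1)$.

*Proof.* For $\mu\ge0$ and $q\in[0,1]$, define
$$\begin{aligned}\Phi(\mu,q)&=-\frac{\mu^2}\lambda+\max_{|m|\le1,\ \mathbb Em^2\le q}2\,\mathbb E\big[ym+a\sqrt{1-m^2}\big]\\&=-\frac{\mu^2}\lambda+\inf_{r\ge0}\Big\{rq+\mathbb E\max_{|m|\le1}\big[2ym+2a\sqrt{1-m^2}-rm^2\big]\Big\}.\end{aligned}$$
The two forms agree by Lagrange duality. The function is upper semicontinuous and tends to $-\infty$ with $\mu$, so it has a maximizer. We show that the maximizer is interior.

If $\mu q=0$, Cauchy–Schwarz gives $\Phi\le2$. On the other hand, take $\mu^2=q(\lambda^2-1)$ and $m=y/\lambda$, truncated to $[-1,1]$. For small $q$ this gives $\Phi\ge2+q(\lambda+\lambda^{-1}-2)+o(q)>2$.

For fixed $\mu$ and small $a>0$, the choice $m=y/\sqrt{y^2+a^2}$ is admissible, because $\mathbb E(y^2+a^2)^{-1}\to\infty$. It gives
$$\Phi(\mu,1-a^2)-\Phi(\mu,1)\ge a^2\big(\mathbb E(y^2+a^2)^{-1/2}-2\big)>0 .$$

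At an interior point, the minimizing $r$ is unique by strict convexity, and the maximizing $m$ solves (3). By Danskin's theorem, stationarity in $\mu$ and $q$ gives the first and third equations of (4). Since $m'<f$ almost surely, $r>0$. Stationarity in $r$ then gives the second equation. ∎

Fix such a solution, and put $\chi=\mathbb Em'$ and $\bar f=\mathbb Ef$. From (3), (4) and integration by parts,
$$\mathbb Ef^2=1,\qquad\mathbb E[\rho m^2]=\frac{\mu^2}\lambda+q\chi-qr,\qquad\mathsf V:=\mathbb E\rho+\bar f=\frac{\mu^2}\lambda+2q\chi+2a^2\bar f. \tag{15}$$

**Lemma 9.2.** We have $\Psi:=\min_{\beta\in\mathbb R}\mathbb E[f(1-\beta m)^2]<1/\lambda$.

*Proof.* Put $A=\mathbb E[fm^2]$, $J=\mathbb E[(Z^2-1)f]=q\mathbb Ef''$ and $\omega=\mathbb E[f^2-(fm)']$. Using $\mu-rm=\rho m-\sqrt qZ$ and (15), we find
$$\mathbb E\big[f(\mu-(r+\beta)m)^2\big]=\frac{\mu^2}\lambda+qJ+\beta^2A-2\beta q\omega .$$
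So it suffices to prove $AJ<q\omega^2$.

By (14), $r=\mathbb E[f(1-pc^2)]\ge A$. For $c<1$ we have $2c^2-1<c^3$, and hence $(fm)'<f^2/(1+s)$. Thus $\omega>s/(1+s)$.

*Case $s\le5/2$.* We claim that $(a+r)f''\le f^2-(fm)'$ pointwise. By (14), this means
$$(1+s)c\,(2-3c^2-u)\le(1+u)^2(2-2c^2+u).$$
We may assume $2-3c^2-u>0$. Then $(2-2c^2+u)/(2-3c^2-u)\ge1+u+c^2/2$. So it is enough that $(1+s)c\le1+3u+c^2/2$, that is,
$$sc(1-3c^2)\le1-c+c^2/2 .$$
This is clear for $c\ge1/\sqrt3$. For smaller $c$, the left side is at most $2s/9\le5/9$, and the right side is at least $7/6-1/\sqrt3>5/9$. The claim follows, and gives $AJ\le qr\omega/(a+r)<q\omega^2$.

*Case $s>5/2$.* On $Z>0$ the function $f$ decreases in $Z$, so $\mathbb E[(Z^2-1)f;\,Z>0]\le0$. Cauchy–Schwarz then gives
$$J\le\mathbb E[(Z^2-1)(f-\bar f);\,Z<0]\le(1-\bar f^2)^{1/2}.$$
Since $f$ is a decreasing function of $m^2$, we also have $A\le q\bar f$. Hence $AJ\le q/2<q(5/7)^2<q\omega^2$. ∎

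### 9.2 Near-optimizers of the standard SDP

For $X\in\mathcal E_n$, define
$$\operatorname{dev}(X)=\Big|\frac{\|X\|_F}n-q\Big|+\Big|\frac{\|X\|}n-q\Big|+\Big|\frac{\langle x_0,Xx_0\rangle}{n^2}-\frac{\mu^2}{\lambda^2}\Big| .$$

**Lemma 9.3.** There is $c_0=c_0(\lambda)>0$ such that
$$\limsup_{n\to\infty}\ \mathbb E\max_{X\in\mathcal E_n}\Big\{\frac1n\langle Y,X\rangle+c_0\operatorname{dev}(X)^2\Big\}\le\mathsf V .$$

*Proof.* By symmetry, take $x_0=\mathbf 1$.

**Step 1: bounded rank.** As in [MS16], we reduce to vector spins of fixed dimension $k$. Write $X=\sigma\sigma^{\mathsf T}$, and multiply $\sigma$ on the right by an $n\times k$ matrix with $\mathsf N(0,1/k)$ entries. In root mean square, this changes $X$ by $O(n/\sqrt k)$ in Frobenius norm, and changes $\langle Y,X\rangle$ by $O(\|Y\|n/\sqrt k)$. Normalizing the rows then changes the Gram matrix by $O(n/\sqrt k)$ in mean nuclear norm. It therefore suffices to treat $\sigma\in\mathbb R^{n\times k}$ with unit rows, provided $c_0$ does not depend on $k$.

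**Step 2: Gaussian comparison.** Put $Q_\sigma=\sigma^{\mathsf T}\sigma/n$. Let $G$ and $\Gamma$ be independent standard Gaussian matrices of sizes $n\times k$ and $k\times k$. Consider the processes
$$\langle W,\sigma\sigma^{\mathsf T}\rangle+\sqrt{2n}\,\langle\Gamma,Q_\sigma\rangle\qquad\text{and}\qquad2\langle G,\sigma Q_\sigma^{1/2}\rangle .$$
At $(\sigma,\tilde\sigma)$, the covariance of the first exceeds that of the second by $2n\|\sigma^{\mathsf T}\tilde\sigma/n-Q_\sigma^{1/2}Q_{\tilde\sigma}^{1/2}\|_F^2$. This vanishes on the diagonal. By the inequalities of Jensen and Slepian, replacing $\langle W,\sigma\sigma^{\mathsf T}\rangle$ by the second process can only increase the expected maximum.

The empirical law of the rows of $G$ tends to $\mathsf N(0,I_k)$ in Wasserstein-2 distance. So it remains to prove the following. Let $\sigma$ be a random unit vector in $\mathbb R^k$, coupled in any way to $g\sim\mathsf N(0,I_k)$. Put $Q=\mathbb E\sigma\sigma^{\mathsf T}$ and $\xi=Q^{1/2}g$. Then
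$$\mathsf V-\lambda|\mathbb E\sigma|^2-2\mathbb E\langle\xi,\sigma\rangle\ge c_0\Big(\big|\|Q\|_F-q\big|+\big|\|Q\|-q\big|+\big||\mathbb E\sigma|^2-\mu^2/\lambda^2\big|\Big)^2. \tag{16}$$

**Step 3: coupling to the cavity field.** For $v$ in the unit ball of $\mathbb R^k$, put $Z_v=\langle v,g\rangle+\sqrt{1-|v|^2}\,\tilde g$, with $\tilde g$ an independent standard normal variable. By Bessel's inequality, the continuous map
$$v\mapsto q^{-1/2}\,\mathbb E\big[Q^{-1/2}\sigma\;m(\mu+\sqrt qZ_v)\big]$$
preserves the ball; here $Q^{-1/2}$ is the pseudoinverse. Take a Brouwer fixed point $v$, and evaluate $m,f,\rho$ at $y=\mu+\sqrt qZ$ with $Z=Z_v$.

With $e=\mathbb E[m\sigma]/q$, the fixed point equation gives $\mathbb E[Z\xi]=\sqrt q\,e$. Thus $\xi=\sqrt qZe+\zeta$, where $\zeta$ is independent of $Z$ and Gaussian with covariance $Q_\perp=Q-qee^{\mathsf T}$. Define $w$ by
$$\sigma=me+f\zeta+w .$$
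Then $\mathbb E[mw]=0$.

Substitute this decomposition into the left side of (16), writing $\mathsf V=\mathbb E[\rho|\sigma|^2]+\bar f\,(q|e|^2+\operatorname{Tr}Q_\perp)$. The terms in $\operatorname{Tr}Q_\perp$ and $\mathbb E\langle\zeta,w\rangle$ cancel. By (15), the coefficient of $|e|^2$ is $q(\bar f-\chi-r)=0$. The remaining cross term is
$$2\langle e,\mathbb E[(\rho m-y)w]\rangle=-2r\langle e,\mathbb E[mw]\rangle=0.$$
So the left side of (16) equals
$$\mathbb E[\rho|w|^2]-\lambda|\mathbb Ew|^2\ \ge\ (1-\lambda\Psi)\,\mathbb E[\rho|w|^2]\ \ge\ a(1-\lambda\Psi)\,\|w\|_{L^2}^2. \tag{17}$$
The first inequality is Cauchy–Schwarz, applied to $\mathbb Ew=\mathbb E[(1-\beta m)w]$. The second uses $\rho\ge a$ and Lemma 9.2.

**Step 4: stability.** Both $\sigma$ and $me+f\zeta$ have unit $L^2$ norm. Hence $|me+f\zeta|^2-1$ has $L^1$ norm at most $2\|w\|_{L^2}$. By (3), it equals
$$(|e|^2-1)(m^2-qf^2)+2mf\langle e,\zeta\rangle+f^2\big(|\zeta|^2-\operatorname{Tr}Q_\perp\big).$$
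Conditioning on $Z$ shows that $\big||e|^2-1\big|\le C\|w\|_{L^2}$. Subtracting the conditional mean and symmetrizing in $\zeta$ gives $\mathbb E\big||\zeta|^2-\operatorname{Tr}Q_\perp\big|\le4\|w\|_{L^2}$.

The $L^1$ and $L^2$ norms of quadratic Gaussian polynomials are equivalent in every dimension, with a universal constant. So $\|Q_\perp\|_F\le C\|w\|_{L^2}$. Since $Q=qee^{\mathsf T}+Q_\perp$ and $\mathbb E\sigma=(\mu/\lambda)e+\mathbb Ew$, inequality (16) follows from (17). ∎

### 9.3 Proof of Theorem 3

Let $F$ be the value function of a small tightening. Run (8) with $\eta=m(\cdot)$ and $(\mu_{-1},q_{-1})=(\mu,q)$. By (4), every $\mathsf y_t$ has law $\mathsf N(\mu,q)$.

The covariances $C_t=\operatorname{Cov}(\mathsf y_t,\mathsf y_{t-1})$ satisfy $C_0=0$ and $C_{t+1}=\varphi(C_t)$. By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients, with $\varphi(q)=q$ and $\varphi'(q)=\mathbb E[m'(y)^2]<\mathbb Ef^2=1$. Hence $C_t\to q$. For $t\ge1$, Lemma 6.1 and integration by parts give
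$$\frac1n\langle m^t,Ym^t\rangle\to\frac{\mu^2}\lambda+2\chi C_t .$$

Put $u=(1-\varepsilon)m^t$. Given $\mathcal F$, let $x\in\{\pm1\}^n$ have independent entries with mean $u$. Then $x=u+Dz$, with $D_{ii}=(1-u_i^2)^{1/2}$ and $z$ a $b(\varepsilon)$-regular vector.

Since $xx^{\mathsf T}$ is feasible, $F(Y+\Delta)\ge\langle x,(Y+\Delta)x\rangle$. Apply (6) and (7), and then let $t,K\to\infty$ and $\varepsilon\to0$. In this limit $d_1\to a\bar f$ and $d_2\to a$, so
$$\liminf_{n\to\infty}\frac1n\mathbb EF(Y)\ge\frac{\mu^2}\lambda+2q\chi+2a^2\bar f=\mathsf V .$$

The three matrices $\widehat X$, $X_{\rm opt}$ and $(\widehat X+X_{\rm opt})/2$ lie in $\mathcal E_n$ and have objective value at least $F(Y)$. By Lemma 9.3, $\operatorname{dev}\to0$ in probability for each of them. In particular, all three have Frobenius norm $qn+o(n)$. The parallelogram law gives $\|\widehat X-X_{\rm opt}\|_F=o(n)$.

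Since $\|\widehat X\|$ is also $qn+o(n)$, we have $\|\widehat X-qn\,v_1v_1^{\mathsf T}\|_F=o(n)$. Finally, the third term of $\operatorname{dev}$ gives $\langle v_1,x_0\rangle^2/n\to\mu^2/(\lambda^2q)$, which yields the stated error. ∎
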